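# A-priori time grids for the elliptic formulation of parabolic 4D-var data assimilation: reliability and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gräßle and Marquardt solve the unconstrained, fully observed 4D-var problem for a self-adjoint parabolic equation through an elliptic equation for the adjoint state. They generate the time grid from the model residual $r$ before anything is solved. We ask when this is justified and how accurate such a grid can be. We study their piecewise linear time discretization, with exactly integrated load, on a unit window with trust coefficient $\alpha\le1$. For locally quasi-uniform grids and vanishing background mismatch, the reliability constant of their indicator is equivalent to a Muckenhoupt characteristic of the step sizes. We then construct a-priori grids with $N$ steps which, for merely integrable $r$, give the energy error $O(N^{-1})$ and the error $O(N^{-2}\log^{3/2}(2/\alpha))$ in the assimilated initial state. The constants are independent of the operator and of $\alpha$. In the worst case, the first bound is optimal among all grids, and the second among all grids that use $r$ only through $t\mapsto\|r(t)\|$. The lower bounds require a spectral condition which uniformly elliptic Dirichlet operators satisfy.

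**Keywords:** Data assimilation, initial control, a-priori time grid, Muckenhoupt condition, maximal function

**MSC Classification:** 49M41, 65M15, 65M50, 42B25

## Novelty statement

For the discretization of [10], and under the assumptions of Section 2.1, this work contributes the following.

- We determine, up to constants, the reliability constant of the solution-free indicator of [10] on every locally quasi-uniform grid (Theorem 3.2).
- We give a solution-free error bound that holds on arbitrary grids. It leads to the optimal energy error for residuals in $L^1$ (Theorem 4.1).
- We prove a second order bound for the initial state on a grid built from $O(\log(2/\alpha))$ integrals of $\|r(t)\|$, together with matching lower bounds (Theorems 4.6 and 4.7, Corollary 4.8).

## 1 Introduction

### 1.1 Problem statement and objective

Let $A$ be a positive self-adjoint operator in a Hilbert space $H$, for instance an elliptic operator in $L^2(\Omega)$ with Dirichlet conditions. Given observations $y^{(d)}$, a background guess $y^{(b)}$ and a trust coefficient $\alpha>0$, the assimilated initial state $u$ minimizes
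$$
\frac12\int_0^T\|y-y^{(d)}\|^2\,dt+\frac\alpha2\|v-y^{(b)}\|^2
\quad\text{subject to}\quad y'+Ay=f,\quad y(0)=v .
$$
Define the model residual and the background mismatch by
$$
r:=f-(y^{(d)})'-Ay^{(d)},\qquad b:=y^{(b)}-y^{(d)}(0).
$$
Gräßle and Marquardt [10] show that $u=y^{(b)}-p(0)/\alpha$, where the adjoint state solves
$$
-p''+A^2p=r,\qquad \big(-p'+Ap+\alpha^{-1}p\big)(0)=b,\qquad p(T)=0. \tag{1}
$$

They approximate $p$ by a function $p^k$ that is piecewise linear on time intervals $I_i$ of length $h_i$. They bound the error by a multiple of $\eta$, where $\eta^2=\sum_ih_i^2\int_{I_i}\|r-A^2p^k\|^2\,dt$. For $u$, this gives a bound of first order in the step sizes with a factor $1/\alpha$. In [10, Remark 4.7] the term containing $p^k$ is dropped, because it vanishes inside linear spatial elements. What remains is
$$
\eta_0^2:=\sum_{i=1}^Nh_i^2\int_{I_i}\|r(t)\|^2\,dt. \tag{2}
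$$
A grid driven by (2) is available before the first solve. This is attractive, since each solve of (1) couples the whole space-time domain.

However, $A^2p^k$ does not vanish in the semi-discrete problem. It carries the influence of $r$ over the time scale $1/\lambda$ for every eigenvalue $\lambda$ of $A$, and the function $\|r(t)\|$ does not reveal which of these scales are active. This raises two questions.

1. On which grids does $\eta_0$ control the error?
2. What accuracy can be reached by a grid that is computed from $\|b\|$ and $\|r(\cdot)\|$ alone?

We answer the first question for locally quasi-uniform grids: the squared step size has to be a Muckenhoupt $A_2$ weight, with a correction at the ends of the window. For the second question we give explicit grids and matching lower bounds. The adjoint state and the initial state call for different grids. The first grid follows the square root of the Hardy–Littlewood maximal function of the data. The second one uses only the mass of the data in dyadic time blocks, and it does not resolve individual peaks of $r$.

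### 1.2 Paper organization

Section 2 fixes the assumptions and collects three elementary lemmas. Section 3 treats the indicator (2) and ends with examples, one of them a test problem of [10]. Section 4 constructs the two grids and proves the corresponding lower bounds.

### 1.3 Related work

The closest work is [10]. It builds on elliptic reformulations and temporal residual estimates for distributed control [1, 9]. Rate optimality of adaptive Radau time stepping for forward parabolic problems is proved in [8], and a space-time instance optimality result is presented in [7]. Those algorithms solve a discrete problem in every cycle, whereas the grids below require no solve.

Equidistribution of a monitor function is classical. For two-point problems, [11] analyzes it with a monitor that depends on the discrete solution. A-priori grading towards a given point source is studied in [2]. The use of the maximal function to count cells in adaptive approximation is due to DeVore [5], who applies it to a derivative of the function being approximated. Here it is applied to the load, and it serves all eigenvalues of $A$ at once.

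The $A_2$ condition goes back to Muckenhoupt [12]. Stability of the Ritz projection in norms with a given Muckenhoupt weight is known on quasi-uniform meshes [6]. In Theorem 3.2 the weight is the step size itself, and the condition is also necessary. Mesh-dependent norms on nonuniform one-dimensional grids go back to [3]. The duality identity in Section 4.2 is the usual one from goal-oriented error estimation [4], and Lemma 4.4 adapts the standard barrier argument for diagonally dominant matrices.

## 2 Framework for the semi-time discrete problem

This section reduces (1) to a family of scalar two-point problems and provides the local estimates used afterwards.

### 2.1 Notation and weak formulation

We assume $T=1$ and $0<\alpha\le1$. By rescaling time, this covers every window with $\alpha\le T$. The real Hilbert space $H$ has an orthonormal basis $(\phi_n)$ with $A\phi_n=\lambda_n\phi_n$ and $0<\lambda_1\le\lambda_2\le\dots$. The data satisfy $r\in L^1(0,1;H)$ and $b\in H$. In the PDE setting, we thus take observations with homogeneous boundary values. Every pair $(r,b)$ occurs, as the choice $y^{(d)}=0$ shows.

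For the lower bounds, and only for these, we assume:

**(S)** There is $\kappa\ge1$ such that $[\mu,\kappa\mu]$ contains an eigenvalue of $A$ for every $\mu\ge1$.

The operators in [10] satisfy (S). Indeed, min-max comparison with the Dirichlet Laplacian on $\Omega\subset\mathbb R^d$ bounds $\lambda_n$ above and below by multiples of $n^{2/d}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Any other dependence is shown by a subscript.

On $X:=\{v\in H^1(0,1;H)\cap L^2(0,1;D(A)) : v(1)=0\}$ let
$$
B(v,w):=\int_0^1(v',w')+(Av,Aw)\,dt+\big(A^{1/2}v(0),A^{1/2}w(0)\big)+\alpha^{-1}(v(0),w(0)),
$$
and put $\|v\|_B^2:=B(v,v)$. The weak form of (1) is
$$
B(p,w)=\int_0^1(r,w)\,dt+(b,w(0))\qquad\forall w\in X. \tag{3}
$$

A grid $\mathcal T$ has nodes $0=\tau_0<\dots<\tau_N=1$ and cells $I_i=[\tau_{i-1},\tau_i]$ with lengths $h_i$ and midpoints $c_i$. Let $p^k$ be the Galerkin solution of (3) among the functions in $X$ that are affine on each cell, and set $u^k:=y^{(b)}-p^k(0)/\alpha$. This is the semi-time discrete method of [10, Definition 4.1 and Remark 4.4] after elimination of the auxiliary variable. As there, the load is integrated exactly.

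The continuous and discrete problems decouple in the eigenbasis. The coefficient $p_n=(p,\phi_n)$ solves the scalar problem with data $r_n,b_n$ and the form
$$
B_\lambda(v,w):=\int_0^1v'w'+\lambda^2vw\,dt+(\lambda+\alpha^{-1})v(0)w(0),\qquad\lambda=\lambda_n .
$$
Its $B_\lambda$-orthogonal projection onto the discrete space is $p_n^k$. With $\Pi$ denoting nodal interpolation, it follows that
$$
\|p-p^k\|_B^2\le\sum_n\sum_i\int_{I_i}|(p_n-\Pi p_n)'|^2+\lambda_n^2|p_n-\Pi p_n|^2\,dt. \tag{4}
$$

### 2.2 Green's function and local estimates

Let $G_\lambda$ be the symmetric Green's function, defined by $B_\lambda(G_\lambda(\cdot,s),w)=w(s)$.

**Lemma 2.1 (Green's function).** *Put $q(t):=1-e^{-2\lambda t}+2\alpha\lambda$ and $\mu:=\max(1,\lambda)$. For $t\le s$,*
$$
0\le G_\lambda(t,s)=\frac{e^{-\lambda(s-t)}}{2\lambda}\,\frac{q(t)}{q(1)}\,\big(1-e^{-2\lambda(1-s)}\big)\le\frac{e^{-\lambda(s-t)}}{2\lambda}, \tag{5}
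$$
$$
G_\lambda(t,s)\asymp\mu^{-1}e^{-\mu(s-t)}\min\big(1,\mu(t+\alpha)\big)\min\big(1,\mu(1-s)\big). \tag{6}
$$

*Proof.* The functions $e^{\lambda t}q(t)$ and $\sinh(\lambda(1-t))$ solve $v''=\lambda^2v$. They satisfy the homogeneous boundary condition at $0$ and at $1$, respectively. The usual Wronskian formula gives (5).

For (6), use $1-e^{-z}\asymp\min(1,z)$. If $\lambda\ge1$, then
$$
\frac{q(t)}{q(1)}\asymp\frac{\min(1,\lambda t)+\alpha\lambda}{1+\alpha\lambda}\asymp\min(1,\lambda(t+\alpha)).
$$
If $\lambda<1$, then $q(t)/q(1)\asymp t+\alpha$ and $1-e^{-2\lambda(1-s)}\asymp\lambda(1-s)$. ∎

**Lemma 2.2 (Upper bound on a cell).** *Let $I$ be a cell of length $h$, let $v\in W^{2,1}(I)$, and put $\rho=-v''+\lambda^2v$ and $e=v-\Pi v$. Then*
$$
\int_I|e'|^2+\lambda^2e^2\,dt\lesssim h\Big(\|\rho\|_{L^1(I)}+\lambda\min(1,\lambda h)\|v\|_{L^\infty(I)}\Big)^2 .
$$

*Proof.* If $\lambda h\le1$, then $\lambda\|e\|_\infty\le\|e'\|_\infty\le\|v''\|_{L^1}\le\|\rho\|_{L^1}+\lambda^2h\|v\|_\infty$.

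If $\lambda h>1$, every subinterval of length $1/\lambda$ contains a point where $|v'|\le2\lambda\|v\|_\infty$. Integrating $v''$ from that point gives $\|v'\|_\infty\le3\lambda\|v\|_\infty+\|\rho\|_{L^1}$. Now use $\|e'\|_\infty\le2\|v'\|_\infty$ and $\|e\|_\infty\le2\|v\|_\infty$. ∎

**Lemma 2.3 (Lower bounds).** *Let $v''\ge\gamma\ge0$ on an interval $J$. If $J$ is cut into $K$ pieces and $w$ is affine on each piece, then*
$$
\int_J|(v-w)'|^2\,dt\ge\frac{\gamma^2|J|^3}{12K^2},\qquad\int_J|v-w|\,dt\ge\frac{\gamma|J|^3}{60K^2}.
$$

*Proof.* On a piece $[a,a+h]$ put $\chi(t)=(t-a)(a+h-t)$. Integration by parts gives
$$
\frac{\gamma h^3}{6}\le\int v''\chi=-\int(v-w)'\chi',\qquad\frac{\gamma h^5}{30}\le\int v''\chi^2=\int(v-w)(\chi^2)'' .
$$
We have $\int|\chi'|^2=h^3/3$ and $|(\chi^2)''|\le2h^2$, which proves the claims for one piece. Finally, $\sum h^3\ge|J|^3/K^2$. ∎

## 3 Reliability of the solution-free indicator

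If $r=0$ and $b\ne0$, then $\eta_0$ vanishes but the error does not. We therefore study the reliability constant
$$
\mathcal R(\mathcal T):=\sup\Big\{\|p-p^k\|_B^2\,/\,\eta_0^2\;:\;b=0,\ \ 0\ne r\in L^2(0,1;H)\Big\}.
$$
Section 3.1 determines its size and Section 3.2 gives examples.

### 3.1 A Muckenhoupt condition for the step sizes

**Definition 3.1 (Characteristic of a grid).** For $\ell>0$ put
$$
\omega_i(\ell):=\min\Big(1,\frac{c_i+\alpha}{\ell}\Big)\min\Big(1,\frac{1-c_i}{\ell}\Big).
$$
With $J$ running over all unions of consecutive cells, define
$$
[\mathcal T]:=\max_J\frac1{|J|^2}\Big(\sum_{I_i\subset J}\omega_i(|J|)^2h_i^3\Big)\Big(\sum_{I_i\subset J}\omega_i(|J|)^2h_i^{-1}\Big).
$$

Away from the ends of the window, $\omega_i=1$. The expression is then the mean of $h^2$ over $J$ times the mean of $h^{-2}$ over $J$, where $h(t)$ is the local step size. This is the $A_2$ characteristic of $h^2$. Taking a single cell for $J$ shows that $[\mathcal T]\ge4^{-4}$.

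**Theorem 3.2 (Reliability constant).**

*(i) If the lengths of neighboring cells differ by at most a factor $\sigma$, then $\mathcal R(\mathcal T)\lesssim_\sigma[\mathcal T]$.*

*(ii) Under (S), every grid satisfies $\mathcal R(\mathcal T)\gtrsim_\kappa[\mathcal T]$.*

*Proof.* (i) It suffices to treat one mode, with eigenvalue $\lambda$ and scalar load $\rho$. Put $z_l=\|\rho\|_{L^1(I_l)}$ and equip $\mathbb R^N$ with the norm $|z|_h^2=\sum_lh_lz_l^2$. The Cauchy–Schwarz inequality gives $|z|_h\le\eta_0$.

Let $\mu=\max(1,\lambda)$. For a pair of cells put $d_{il}=\operatorname{dist}(I_i,I_l)$, $x=\min(c_i,c_l)+\alpha$ and $y=1-\max(c_i,c_l)$, and define
$$
a_{il}:=\min(1,\mu h_i)\,e^{-\mu d_{il}}\min(1,\mu x)\min(1,\mu y).
$$
On $I_i$ we have $t\le2c_i$ and $1-t\le2(1-c_i)$. Hence (4), Lemma 2.2 and (6) bound the squared error by a multiple of $|z|_h^2+|az|_h^2$. It remains to show that the matrix $a$ has norm $\lesssim_\sigma[\mathcal T]^{1/2}$.

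All entries are at most $1$, so the tridiagonal part has norm at most $1+2\sqrt\sigma$.

Now let $|i-l|\ge2$. Let $\ell_{il}$ be the length of the convex hull of $I_i\cup I_l$, and choose $\ell\in2^{\mathbb Z}$ with $\ell/2<\ell_{il}\le\ell$. The grading assumption gives $\ell_{il}\le(1+2\sigma)d_{il}$. Both $\max(c_i,c_l)$ and $1-\min(c_i,c_l)$ exceed $\ell/4$, so
$$
\min(1,x/\ell)\min(1,y/\ell)\le16\,\omega_i(\ell)\omega_l(\ell).
$$
Moreover $\min(1,\mu x)\le(1+\mu\ell)\min(1,x/\ell)$, and likewise for $y$. Therefore $a_{il}\le16\,\theta(\mu\ell)\,U^\ell_{il}$, where
$$
\theta(s):=s(1+s)^2e^{-s/(2+4\sigma)},\qquad U^\ell_{il}:=\frac{h_i}{\ell}\,\omega_i(\ell)\,\omega_l(\ell)\,\mathbf 1_{\{\ell_{il}\le\ell\}} .
$$
Since $\sum_{\ell\in2^{\mathbb Z}}\theta(\mu\ell)\lesssim_\sigma1$, it is enough to bound each $U^\ell$.

For $m\in\mathbb Z$ let $J_m$ be the union of the cells contained in $[m\ell,(m+2)\ell]$. Every pair of cells with $\ell_{il}\le\ell$ lies in some $J_m$. Thus $U^\ell$ is dominated entrywise by the sum over $m$ of the rank-one blocks $\big(h_i\omega_i(\ell)\omega_l(\ell)/\ell\big)_{I_i,I_l\subset J_m}$. Such a block has squared norm
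$$
\ell^{-2}\sum_{I_i\subset J_m}\omega_i(\ell)^2h_i^3\sum_{I_l\subset J_m}\omega_l(\ell)^2h_l^{-1}\le2^{10}[\mathcal T],
$$
because $|J_m|\le2\ell$ and hence $\omega_i(\ell)\le4\omega_i(|J_m|)$. The blocks with even $m$ have disjoint index sets, and so do those with odd $m$. Hence $U^\ell$ has norm at most $2^6[\mathcal T]^{1/2}$.

(ii) We first show $\mathcal R\gtrsim_\kappa1$. Take an eigenpair $(\lambda,\phi)$ with $\lambda\le\kappa$. Let $p=\chi^2\phi$ on one cell of length $h$, with $\chi$ as in Lemma 2.3, and let $p=0$ elsewhere. Then $b=0$ and $\eta_0^2\lesssim_\kappa h^7$. Since $p'$ has mean zero on that cell, $\|p-p^k\|_B^2\ge\int\|p'\|^2\asymp h^7$.

Now fix $J$ and write $\ell=|J|$ and $\omega_i=\omega_i(\ell)$. All sums below run over cells in $J$. Put
$$
P=\ell^{-1}\sum\omega_i^2h_i^3,\qquad Q=\ell^{-1}\sum\omega_i^2h_i^{-1}.
$$
We must show $\mathcal R\gtrsim_\kappa PQ$, and by the first step we may assume $PQ\ge4$.

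Call a cell small if $h_i^2\le P/2$, and large otherwise. The small cells contribute at most $P/2$ to $P$. The large cells contribute at most $2/P\le Q/2$ to $Q$. Hence
$$
\sum_{\text{large}}\omega_i^2h_i^3\ge\frac{\ell P}2,\qquad Z:=\sum_{\text{small}}\omega_l^2h_l^{-1}\ge\frac{\ell Q}2 .
$$

Choose an eigenpair with $\lambda\in[1/\ell,\kappa/\ell]$. Put $r=\omega_lh_l^{-2}\phi$ on each small cell $I_l$ and $r=0$ elsewhere. Then $\eta_0^2=Z$ and $p=v\phi$ with a scalar function $v$. By (6), $G_\lambda(t,s)\gtrsim_\kappa\ell\,\omega_i\omega_l$ when $t$ and $s$ lie in the middle halves of cells $I_i,I_l\subset J$. On the middle half of a large cell $I_i$ we therefore have
$$
v''=\lambda^2v\gtrsim_\kappa\omega_iZ/\ell .
$$
Lemma 2.3 now gives
$$
\|p-p^k\|_B^2\gtrsim_\kappa\frac{Z^2}{\ell^2}\sum_{\text{large}}\omega_i^2h_i^3\ge\frac{PQ}4\,\eta_0^2 .\qquad∎
$$

### 3.2 Examples

**Example 3.3 (Grading towards an interior point).** Assume (S), and take the nodes $\frac12\pm\frac12(i/n)^\gamma$ for $0\le i\le n$, where $\gamma\ge1$ and $n\ge2$. The $i$-th cell from the center has length $\asymp_\gamma i^{\gamma-1}n^{-\gamma}$.

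Let $m$ be the largest index of a cell in $J$. If all indices in $J$ are at least $m/2$, the expression in Definition 3.1 is bounded. Otherwise it is $\lesssim_\gamma m^{\gamma-2}\sum_{i\le m}i^{1-\gamma}$, and the central interval with $m=\lfloor n/2\rfloor$ attains this order. Hence
$$
\mathcal R(\mathcal T)\asymp_{\gamma,\kappa}\begin{cases}1,&\gamma<2,\\ \log n,&\gamma=2,\\ n^{\gamma-2},&\gamma>2.\end{cases}
$$
For the bisection grid with nodes $\frac12$ and $\frac12\pm2^{-i}$, $1\le i\le n$, one even has $\mathcal R(\mathcal T)\gtrsim_\kappa2^n$.

**Example 3.4 (A short heat inflow).** In [10, Examples 3.11 and 4.8], $\sin(\pi x)$ is an eigenfunction with some eigenvalue $\lambda$, and
$$
r(t,x)=-\frac2\pi\,\frac{\varepsilon\,e^{-\lambda t}}{\varepsilon^2+(t-1/6)^2}\,\sin(\pi x).
$$
Moreover $b\to0$ as $\varepsilon\to0$. Starting from five equal cells, the cell with the largest contribution to (2) is bisected until there are $N$ cells.

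Fix $N$ and $\alpha$, and let $\varepsilon\to0$. Only finitely many grids can occur, and $1/6$ is a node of none of them. The indicator of a cell containing $1/6$ tends to infinity, while all others tend to zero. Thus $[3/5,4/5]$ is never refined when $\varepsilon$ is small.

On this cell, $p''$ converges uniformly to $-2\lambda^2e^{-\lambda/6}G_\lambda(\cdot,1/6)\sin(\pi x)$. Lemma 2.3 gives
$$
\liminf_{\varepsilon\to0}\|p-p^k\|_B\ge c>0,
$$
with $c$ independent of $N$. So this cycle does not converge uniformly in $\varepsilon$. In contrast, Theorem 4.1 below gives the error $O(1/N)$ uniformly in $\varepsilon$, because $\|b\|$ and $\|r\|_{L^1}$ stay bounded.

## 4 Construction of a-priori time grids

From now on, the data enter the grid only through the measure
$$
\nu:=\|b\|\,\delta_0+\|r(t)\|\,dt,\qquad|\nu|:=\|b\|+\|r\|_{L^1(0,1;H)},
$$
which we assume to be nonzero. The load of the $n$-th mode can be written as $b_n\delta_0+r_n\,dt=\beta_n\nu$, where $\sum_n\beta_n^2=1$ holds $\nu$-almost everywhere. Section 4.1 treats the adjoint state. Sections 4.2 and 4.3 treat the initial state.

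### 4.1 A grid for the adjoint state

With $J$ running over the nondegenerate compact intervals in $\mathbb R$, put
$$
M\nu(t):=\sup_{J\ni t}\frac{\nu(J)}{|J|},\qquad M_i:=\sup_{J\supset I_i}\frac{\nu(J)}{|J|}.
$$
Then $M_i\le M\nu$ on $I_i$. The classical weak type inequality $|\{M\nu>s\}|\le2|\nu|/s$ implies
$$
\int_0^1\sqrt{M\nu}\,dt\le\int_0^\infty\min\big(1,2|\nu|s^{-2}\big)\,ds=\sqrt{8|\nu|}. \tag{7}
$$

**Theorem 4.1 (Energy error).**

*(i) Every grid satisfies $\|p-p^k\|_B^2\lesssim|\nu|\max_ih_i^2M_i$.*

*(ii) If the $N$ cells carry equal integrals of $\sqrt{M\nu}$, then*
$$
\|p-p^k\|_B\lesssim\frac{\|b\|+\|r\|_{L^1(0,1;H)}}{N}.
$$

*(iii) Assume (S), and let $0\le g\in L^1(0,1)$ and $0<\delta<1/2$. There are data with $b=0$ and $\|r(t)\|=g(t)$ such that, for every $N$ and every grid with $N$ cells,*
$$
\|p-p^k\|_B\gtrsim_{\kappa,\delta}\frac1N\int_\delta^{1-\delta}g\,dt .
$$

*Proof.* (i) Put $\Gamma_\lambda(t)=\frac\lambda2e^{-\lambda|t|}$ and
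$$
w_{in}(s):=\mathbf 1_{(\tau_{i-1},\tau_i)}(s)+\int_{I_i}\Gamma_{\lambda_n}(t-s)\,dt .
$$
We claim that
$$
\sum_iw_{in}\le2,\qquad\int w_{in}\,d\nu\le3h_iM_i. \tag{8}
$$
The first inequality follows from $\int_{\mathbb R}\Gamma_\lambda=1$. In the second, the indicator function contributes at most $h_iM_i$. The kernel $\Gamma_\lambda$ is an average of the kernels $\frac1{2a}\mathbf 1_{[-a,a]}$ with $a>0$, and each of these contributes at most
$$
\frac{\min(h_i,2a)}{2a}\,\nu\big(I_i+[-a,a]\big)\le\frac{\min(h_i,2a)(h_i+2a)}{2a}\,M_i\le2h_iM_i .
$$
This proves (8).

For every $s$, the cell $I_i$ contains an interval of length $\min(h_i,1/\lambda)$ on which $|t-s|\le\operatorname{dist}(s,I_i)+1/\lambda$. Together with (5), this gives
$$
\lambda\min(1,\lambda h_i)\max_{t\in I_i}G_\lambda(t,s)\le3\int_{I_i}\Gamma_\lambda(t-s)\,dt .
$$
Recall that $p_n(t)=\int G_{\lambda_n}(t,s)\beta_n(s)\,d\nu(s)$. By Lemma 2.2, the term with indices $(n,i)$ in (4) is bounded by a multiple of
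$$
h_i\Big(\int w_{in}|\beta_n|\,d\nu\Big)^2\le h_i\int w_{in}\,d\nu\int w_{in}\beta_n^2\,d\nu\le3h_i^2M_i\int w_{in}\beta_n^2\,d\nu .
$$
Summing over $i$ with (8), and then over $n$, proves (i).

(ii) By (7), $h_i\sqrt{M_i}\le\int_{I_i}\sqrt{M\nu}\le\sqrt{8|\nu|}/N$. Now apply (i).

(iii) Take a basis vector $\phi$ with eigenvalue $\lambda\in[1,\kappa]$, and a second basis vector $\tilde\phi$. Put $r=g\phi$ on $[0,1-\delta]$ and $r=g\tilde\phi$ afterwards. By (6), the coefficient $v=(p,\phi)$ satisfies
$$
v''=\lambda^2v\gtrsim_{\kappa,\delta}\int_\delta^{1-\delta}g\,dt\qquad\text{on }(1-\delta,1-\delta/2).
$$
Lemma 2.3 with $K\le N$ completes the proof. ∎

Part (iii) also applies to grids that are chosen with full knowledge of the solution.

**Remark 4.2 (Repair of the bisection cycle).** One may keep the cycle of Example 3.4 and replace its indicator by $h_i^2M_i$. If $I$ is a half of $\hat I$, the definition gives $M_{\hat I}\le M_I\le2M_{\hat I}$. So the indicator of a child lies between one quarter and one half of that of its parent, and the largest indicator never increases.

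Suppose that the largest indicator equals $\vartheta$ after passing from $N_0$ to $N>N_0$ cells. Each cell created by bisection then has indicator at least $\vartheta/4$, and there are at least $N-N_0$ such cells. By (7), $\vartheta\le32|\nu|/(N-N_0)^2$. Hence $\|p-p^k\|_B\lesssim|\nu|/(N-N_0)$.

### 4.2 A grid for the initial state

Let $\zeta_\lambda:=\alpha^{-1}G_\lambda(0,\cdot)$. By (5),
$$
\zeta_\lambda(t)=\frac{e^{-\lambda t}\big(1-e^{-2\lambda(1-t)}\big)}{1-e^{-2\lambda}+2\alpha\lambda},\qquad0\le\zeta_\lambda(t)\le\frac{e^{-\lambda t}}{1+2\alpha\lambda},\qquad\zeta_\lambda''=\lambda^2\zeta_\lambda. \tag{9}
$$
Let $\zeta_\lambda^k$ be its Galerkin projection and put $e_\lambda:=\zeta_\lambda-\zeta_\lambda^k$. Galerkin orthogonality gives
$$
(u^k-u,\phi_n)=B_{\lambda_n}(p_n-p_n^k,\zeta_{\lambda_n})=B_{\lambda_n}(p_n,e_{\lambda_n})=\int e_{\lambda_n}\beta_n\,d\nu. \tag{10}
$$
We split $e_\lambda=\xi-F$, where $F:=\Pi\zeta_\lambda-\zeta_\lambda\ge0$ and $\xi:=\Pi\zeta_\lambda-\zeta_\lambda^k$. Since $F$ vanishes at all nodes,
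$$
B_\lambda(\xi,\varphi)=\lambda^2\int_0^1F\varphi\,dt\qquad\text{for all discrete }\varphi. \tag{11}
$$

**Definition 4.3 (Block grids).** Put $L:=\lceil\log_2(1/\alpha)\rceil$ and $t_j:=2^{j-L}$, so that $\alpha/2<t_0\le\alpha$. The blocks are $W_0:=[0,t_0]$ and $W_j:=(t_{j-1},t_j]$ for $1\le j\le L$. Given positive integers $K_0,\dots,K_L$, the grid $\mathcal T(K)$ divides each $W_j$ with $j\ge1$ into $K_j$ equal cells. In $W_0$ it has the nodes $t_0(l/K_0)^2$, $0\le l\le K_0$.

Note that $t_j/2\le t+\alpha\le3t_j$ on $W_j$. To pass from $F$ to $\xi$, we need a weighted stability estimate without any restriction on $\lambda h_i$.

**Lemma 4.4 (Barrier).** *Let $0<\psi\in C^2[0,1]$ satisfy $\psi''\le\lambda^2\psi/18$ and $\alpha\psi'(0)\le\psi(0)$. Suppose that $\max_I\psi\le\frac32\min_I\psi$ on every cell $I$. If $|F|\le\psi$, then the solution of (11) satisfies $|\xi|\le27\psi$.*

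*Proof.* Let $\Theta$ be the maximum of $|\xi|/\psi$ over the nodes. We may assume that it is attained at a node $\tau<1$ and, after a change of sign, that $\xi(\tau)>0$. Let $\varphi$ be the hat function at $\tau$, and put $\Lambda=\lambda^2\psi(\tau)\int\varphi$.

An adjacent cell with length $h$ and other endpoint $\tau'$ contributes to $B_\lambda(\xi,\varphi)$ the amount
$$
\Big(\frac1h+\frac{\lambda^2h}3\Big)\xi(\tau)+\Big(\frac{\lambda^2h}6-\frac1h\Big)\xi(\tau')\ge\Theta\Big(\frac{\psi(\tau)-\psi(\tau')}h+\frac{\lambda^2h}{12}\psi(\tau)\Big).
$$
Hence $B_\lambda(\xi,\varphi)\ge\Theta(D+\Lambda/6)$, where
$$
D=\int\psi'\varphi'+\frac{\psi(0)}\alpha\varphi(0)=-\int\psi''\varphi+\Big(\frac{\psi(0)}\alpha-\psi'(0)\Big)\varphi(0)\ge-\frac\Lambda{12}.
$$
The right-hand side of (11) is at most $\frac32\Lambda$. Thus $\Theta\le18$, and $|\xi|\le27\psi$ between the nodes. ∎

For $\lambda>0$ let $i(\lambda)$ be the least $i\in\{0,\dots,L\}$ with $\lambda t_i\ge1$. If there is none, put $i(\lambda)=L$.

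**Lemma 4.5 (Localization of the dual error).** *Suppose that $K_i\le2^{1+|i-j|/4}K_j$ for all $i,j$. On $\mathcal T(K)$, and on every refinement of it,*
$$
|e_\lambda(t)|\lesssim K_i^{-2}\,2^{-|i-j|/2}\qquad\text{for }t\in W_j,\quad i=i(\lambda). \tag{12}
$$

*Proof.* We first bound $F$. Since $\zeta_\lambda$ is convex, $F$ decreases under refinement, so it suffices to consider $\mathcal T(K)$. By (9), on a cell $[a,a+h]$,
$$
F\le\min(1,\lambda^2h^2)\,\frac{e^{-\lambda a}}{1+2\alpha\lambda}.
$$
For $j\ge1$ this gives $F\le K_j^{-2}(\lambda t_j)^2e^{-\lambda t_j/2}$ on $W_j$.

In $W_0$, the first cell has $h=t_0K_0^{-2}$, and there we use $\min(1,\lambda^2h^2)\le\lambda h$. The other cells satisfy $h^2\le9at_0K_0^{-2}$. In both cases
$$
F\lesssim K_0^{-2}\frac{\lambda t_0}{1+2\alpha\lambda}\le K_0^{-2}\min(1,\lambda t_0).
$$

By the definition of $i$, we have $\lambda t_j\le2^{1+j-i}$ for $j<i$, and $\lambda t_j\ge2^{j-i}$ for $j>i$. Hence on every block $W_j$,
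$$
F\lesssim K_j^{-2}2^{-|i-j|}\lesssim K_i^{-2}2^{-|i-j|/2}. \tag{13}
$$

We now bound $\xi$ on the given refinement. On each cell, $t+\alpha$ varies by at most a factor $2$. By (13), Lemma 4.4 applies with
$$
\psi(t)=CK_i^{-2}\,t_i^{-1/2}(t+\alpha)^{1/2}
$$
and a sufficiently large absolute constant $C$. This proves (12) for $j\le i$.

If $j>i$, then $i<L$ and so $\lambda t_i\ge1$. In this case take
$$
\psi(t)=CK_i^{-2}\,t_i^{1/2}(t+\alpha+4t_i)^{-1/2}.
$$
This function is decreasing and satisfies $\psi''\le\frac3{64}\lambda^2\psi$. On each block $W_l$ it is comparable to $CK_i^{-2}\min(1,2^{(i-l)/2})$, so it dominates $F$ by (13). Lemma 4.4 gives (12) for $j>i$. ∎

Define the block masses, their smoothed versions and a quasi-norm by
$$
m_j:=\nu(W_j),\qquad\tilde m_i:=\sum_{j=0}^L2^{-|i-j|/2}m_j,\qquad\Phi(m):=\Big(\sum_{j=0}^Lm_j^{2/5}\Big)^{5/2}.
$$

**Theorem 4.6 (Error in the initial state).** *Let $N\ge2(L+1)$ and*
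$$
K_j:=\Big\lceil\frac N{2S}\,\tilde m_j^{2/5}\Big\rceil,\qquad S:=\sum_{i=0}^L\tilde m_i^{2/5}.
$$
*Then $\mathcal T(K)$ has at most $N$ cells. On this grid, and on every refinement of it,*
$$
\|u-u^k\|\lesssim\frac{\Phi(m)}{N^2}\le\frac{(L+1)^{3/2}}{N^2}\big(\|b\|+\|r\|_{L^1(0,1;H)}\big).
$$

*Proof.* We have $\sum_jK_j\le N/2+L+1\le N$. From $\tilde m_i\le2^{|i-j|/2}\tilde m_j$ we get $K_i\le2^{1+|i-j|/5}K_j$, so Lemma 4.5 applies.

Group the modes in (10) according to $i(\lambda_n)$. Minkowski's integral inequality and $\sum_n\beta_n^2=1$ give
$$
\Big(\sum_{n:\,i(\lambda_n)=i}(u-u^k,\phi_n)^2\Big)^{1/2}\le\int\sup_{n:\,i(\lambda_n)=i}|e_{\lambda_n}|\,d\nu\lesssim K_i^{-2}\tilde m_i .
$$
Consequently
$$
\|u-u^k\|^2\lesssim\sum_{i=0}^LK_i^{-4}\tilde m_i^2. \tag{14}
$$
By the choice of $K_i$, this sum is at most $16N^{-4}S^5$. Subadditivity of $x\mapsto x^{2/5}$ gives
$$
S\le\sum_{i,j}2^{-|i-j|/5}m_j^{2/5}\lesssim\sum_jm_j^{2/5}.
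$$
This proves the first bound. The second is Hölder's inequality. ∎

The common refinement of the grids from Theorems 4.1(ii) and 4.6 has at most $2N$ cells and satisfies both error bounds.

### 4.3 Lower bounds for the initial state

A rule that sees only $\|r(\cdot)\|$, as (2) does, assigns the same grid to all residuals with a given profile $0\le g\in L^1(0,1)$. The error it can guarantee is therefore at least
$$
E(\mathcal T,g):=\sup\big\{\|u-u^k\|\;:\;b=0,\ \|r(t)\|=g(t)\big\}.
$$

**Theorem 4.7 (Sharpness).** *Assume (S) and put $m_j=\int_{W_j}g\,dt$.*

*(i) If $g$ is constant on each block, every grid with at most $N$ cells satisfies*
$$
E(\mathcal T,g)\gtrsim_\kappa\frac{\Phi(m)}{(N+L)^2}.
$$

*(ii) Let $g$ be arbitrary, fix $\alpha$ and $0<\delta<1$, and put $m_j^\delta=\int_{W_j\cap[0,1-\delta]}g\,dt$. For every sequence of grids $\mathcal T_N$ with at most $N$ cells and maximal step size tending to zero,*
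$$
\liminf_{N\to\infty}N^2E(\mathcal T_N,g)\gtrsim_{\kappa,\delta}\Phi(m^\delta).
$$

*Proof.* For each $j$ choose a basis vector $\phi^{(j)}$ with eigenvalue $\lambda^{(j)}\in[1/t_j,\kappa/t_j]$, and write $e_j=e_{\lambda^{(j)}}$. Put $r=g\operatorname{sgn}(e_j)\phi^{(j)}$ on $W_j$, with $\operatorname{sgn}0:=1$. Blocks that share a basis vector contribute to (10) with the same sign. Hence
$$
E(\mathcal T,g)^2\ge\sum_j\Big(\int_{W_j}g\,|e_j|\,dt\Big)^2. \tag{15}
$$

Let $W_j'$ be the left half of $W_j$, and let the grid cut it into $N_j$ pieces. Then $\sum_jN_j\le N+L$. For nonnegative numbers $x_j$, Hölder's inequality gives
$$
\Phi(x)^2\le\Big(\sum_jx_j^2N_j^{-4}\Big)\Big(\sum_jN_j\Big)^4. \tag{16}
$$
On $W_j'\subset[0,3/4]$, formula (9) with $\lambda=\lambda^{(j)}$ shows that $\zeta_\lambda\gtrsim_\kappa1$, and so $\zeta_\lambda''\gtrsim_\kappa t_j^{-2}$. Lemma 2.3 yields
$$
\int_{W_j'}|e_j|\,dt\gtrsim_\kappa\frac{t_j}{N_j^2},\qquad\int_{W_j'}F\,dt\gtrsim_\kappa\frac{t_j}{N_j^2}. \tag{17}
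$$

(i) By (17), $\int_{W_j}g|e_j|\gtrsim_\kappa m_jN_j^{-2}$. Now combine (15) and (16).

(ii) It suffices to prove $\int_{W_j}g|e_j|\gtrsim_{\kappa,\delta}m_j^\delta N_j^{-2}$ for each $j$ and all large $N$. Fix $j$ with $m_j^\delta>0$, and put $\lambda=\lambda^{(j)}$ and $V=W_j\cap[0,1-\delta]$.

*Step 1: the error at the nodes.* Let $G^k(\cdot,s)$ be the Galerkin projection of $G_\lambda(\cdot,s)$. For large $N$ we have $\lambda h_i\le1$ for all $i$. The stiffness matrix is then positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative, so $G^k\ge0$.

The family $\{G_\lambda(\cdot,s):0\le s\le1\}$ is compact in $H^1(0,1)$, so $G^k\to G_\lambda$ uniformly on $[0,1]^2$. By (6), $G_\lambda\gtrsim_{\kappa,\delta}t_j$ on $W_j'\times V$. For large $N$, (11) and (17) therefore give
$$
\xi(s)=\lambda^2\int_0^1F(t)\,G^k(t,s)\,dt\ge\vartheta:=c(\kappa,\delta)N_j^{-2}\qquad(s\in V).
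$$
In particular, $e_j\ge\vartheta$ at the nodes in $V$.

*Step 2: the error inside a cell.* The function $e_j''=\lambda^2\zeta_\lambda$ is positive and continuous on $[0,1-\delta]$. For large $N$ it varies by at most a factor $2$ on each cell $I\subset V$. We claim that $|e_j|\ge c_0\vartheta$ on at least half of $I$, with an absolute constant $c_0>0$.

Otherwise $|e_j|<c_0\vartheta$ at three points of $I$ with mutual distances at least $|I|/5$. Their second divided difference gives $|e_j''|\lesssim c_0\vartheta|I|^{-2}$ at one point, and hence on all of $I$. The mean value theorem then gives $|e_j'|\lesssim c_0\vartheta|I|^{-1}$ and $|e_j|\lesssim c_0\vartheta$ on $I$. For small $c_0$ this contradicts Step 1.

*Step 3: integration against $g$.* The set $\{|e_j|\ge c_0\vartheta\}$ fills at least half of every cell in $V$. The integral of $g$ over its intersection with $V$ is therefore at least $m_j^\delta/2-o(1)$. For continuous $g$ this follows from uniform continuity, and in general by approximation in $L^1$. This proves the required bound. ∎

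In particular, suppose that $g$ vanishes on $(1-\delta,1]$. Then the grids of Theorem 4.6 are asymptotically optimal for this profile, among grids with vanishing step size, up to a factor depending only on $\kappa$ and $\delta$. This holds however sharp the peaks of $g$ are.

**Corollary 4.8 (Value of adapting to the data).** *Assume (S) and $N\ge2(L+1)$, and allow at most $N$ cells. Up to constants depending only on $\kappa$, the worst value of $\|u-u^k\|$ over all data with $|\nu|\le1$ is:*

| Choice of the grid | Worst-case error |
|---|---|
| best rule depending on $\alpha$ and $\nu$ | $\asymp(L+1)^{3/2}N^{-2}$ |
| best grid independent of the data | $\asymp(L+1)^2N^{-2}$ |
| uniform grid | $\gtrsim(1+\alpha N)^{-2}$ |

*Proof.* The first row follows from Theorem 4.6 and from Theorem 4.7(i) with $m_j=1/(L+1)$.

For the upper bound in the second row, take $K_j=\lfloor N/(L+1)\rfloor$. Estimate (14) uses only the hypothesis of Lemma 4.5, and $\sum_i\tilde m_i^2\lesssim|\nu|^2$.

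For the remaining lower bounds, take $g=|W_j|^{-1}\mathbf 1_{W_j}$. By (15) and (17), $E(\mathcal T,g)\gtrsim_\kappa N_j^{-2}$. Every grid has an index $j$ with $N_j\le2N/(L+1)$, and the uniform grid has $N_0\le1+\alpha N$. ∎

## 5 Conclusion and outlook

The time grid for the elliptic formulation of 4D-var can indeed be generated before the first solve, as proposed in [10], but the indicator has to be changed. On locally quasi-uniform grids, the reliability of (2) is governed by a Muckenhoupt condition, which strong local refinement violates. Replacing the local residual by its maximal averages gives a bound on all grids and the optimal worst-case rate for integrable residuals. For the initial state, the dyadic masses of the data yield second order accuracy, and the factor $1/\alpha$ is replaced by $\log^{3/2}(2/\alpha)$.

The constants in the upper bounds do not depend on $A$. These bounds therefore also hold for the temporal error after a symmetric Galerkin discretization in space, uniformly in the spatial mesh.

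Several questions remain open. Our load is integrated exactly, so the results do not say that measurements at the nodes alone suffice. The lower bounds of Section 4.3 leave open whether a grid that uses the full vector $r(t)$ can profit from cancellation in (10). Finally, the proofs rely on the decoupling into eigenmodes, so partial observations and control constraints require other arguments.
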